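# The MDS Queue with a Bounded Window: How Far Can Reservation Scheduling Be Improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage system using an $(n,k)$ MDS code serves each read at $k$ distinct servers, so its scheduler must remember which servers every partly dispatched read has used. The MDS-Reservation($t$) policy of Shah, Lee and Ramchandran keeps at most $t$ such reads. For fixed $k$ and $t\ge1$, it loses a fraction $O(n^{-2})$ of the throughput. We ask how small the loss can be under *any* policy with the same limit $t$.

We answer this in three regimes, for a saturated system with $2\le k<n$, identical exponential servers, and no preemption or redundant requests. For a fixed code and growing $t$, the optimal loss is $\Theta(z^{-(2-k/n)t})$ with an explicit $z>1$, while MDS-Reservation($t$) loses $\Omega(z^{-t})$. For fixed $k$, fixed $t\ge2$ and growing $n$, the optimal loss is $\Theta(n^{-(2t-1)})$, while MDS-Reservation($t$) loses $\Omega(n^{-(t+1)})$. Both improvements come from deliberately leaving reads one job short of fully dispatched. For fixed $t$ and long codes of rate tending to $\alpha\in(0,1)$, MDS-Reservation($t$) is asymptotically optimal.

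## I. Introduction

Erasure codes save storage and give the scheduler a choice: under an $(n,k)$ Maximum-Distance-Separable (MDS) code, any $k$ of the $n$ servers can supply a file. Using this choice requires memory. Once a server has read its piece of a file, it must be kept away from the rest of that request.

Shah, Lee and Ramchandran [1] modelled such a system as the *MDS queue*, in which a request is a batch of $k$ jobs. Their MDS-Reservation($t$) policy works only on the first $t$ waiting batches. They offer it both as a tractable bound and as a practical policy with a small state. Its cost is that a server which has already served all $t$ batches must idle.

This policy combines a constraint with a decision. The constraint is the window of $t$ batches. The decision is to give each server the oldest batch it may serve. This paper determines, in three regimes, how much loss the constraint itself forces.

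To see why the decision matters, take $n=4$, $k=2$ and $t=3$, with no batch partly dispatched. Suppose servers 1 and 2 become free. MDS-Reservation(3) gives them the two jobs of one batch. If server 3 now has a run of quick completions, it can start three jobs before it is blocked. Had servers 1 and 2 been given *different* batches, server 3 could have started five: the remaining job of each, and then jobs of three new batches. Nearly dispatched batches are thus a reserve of work for a fast server.

Our main result gives the value of this reserve. For every fixed code with $2\le k<n$ and exponential service, the least possible throughput loss is

$$\Theta\big(z^{-(2-k/n)t}\big),\qquad\text{where } z=w^{k-1},\quad w+w^2+\dots+w^{k-1}=n-1,\quad w>1 .$$

MDS-Reservation($t$) loses $\Omega(z^{-t})$. For the $(4,2)$ code, these rates are $3^{-3t/2}$ and $3^{-t}$. We also find the optimal order of the loss as $n\to\infty$ with $k$ and $t$ fixed, and its exact limit when $t$ is fixed and $k/n\to\alpha\in(0,1)$.

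Section II gives the model, Section III reviews earlier work, and Section IV explains the approach. Section V analyses three policies, and Section VI bounds all policies. Section VII compares the results, and Section VIII lists open problems. The proofs are in the appendix.

## II. The Window-$t$ System Model

Throughout, $2\le k<n$ and $t\ge1$. Since we study maximum throughput, the buffer holds an unlimited supply of batches.

**Definition 1 (Saturated MDS queue).**

- There are $n$ servers, each serving one job at a time without preemption.
- A batch has exactly $k$ jobs, which must go to $k$ distinct servers.
- Service times are independent and exponential with rate 1.

A batch is *open* if between 1 and $k-1$ of its jobs have started. It *closes* when its last job starts. We identify an open batch with the set of servers that have started its jobs, and say that a server *joins* a batch when it starts one of them.

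**Definition 2 (Window-$t$ policy).** A window-$t$ policy never has more than $t$ open batches. It may use the whole past, randomize, leave servers idle, and start all $k$ jobs of a batch at once. It does not know the future. Its *loss* is

$$\varepsilon=1-\frac kn\limsup_{\tau\to\infty}\frac{\mathbb E[\text{closings by time }\tau]}{\tau}.$$

We write $\varepsilon^*(n,k,t)$ for the infimum of the loss over these policies.

Unopened batches are interchangeable, so they may be opened in order of arrival. The open batches are then among the first $t$ waiting batches, which is the restriction imposed in [1].

The *MDS rule* places a server in the oldest batch of a list that lacks it, opening a new batch if there is none. MDS-Reservation($t$) follows this rule, except that a server belonging to $t$ open batches idles until the oldest closes. We denote its loss by $\varepsilon_{\rm Resv}(n,k,t)$.

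## III. Related Literature

### A. Throughput of coded storage

Huang et al. [2] introduced the case $t=1$, $k=2$ and computed its loss, $1/(2n^2-2n+1)$. Shah et al. [1] defined the general policy, gave the bound $\varepsilon_{\rm Resv}=O(n^{-2})$ for fixed $k$, and computed the case $t=1$, $k=3$. The same bound appears in the journal version [3] and in the monograph [4, Theorem 2.3]. These results concern one family of policies. We know of no published result that optimizes over all window-$t$ policies.

### B. Covering and matching

Filling a batch with $k$ distinct servers resembles class-constrained bin covering [5], which has been studied through competitive ratios. It also resembles stochastic matching on hypergraphs, for which stability criteria with unbounded buffers are known [6]. Here a job is committed to its batch when it starts, and the number of unfinished batches is bounded.

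### C. Techniques

Theorem 5 uses the exponential martingale familiar from Kingman's bound [7]. Theorem 6 follows the principle that regular spacing is extremal, as in Hajek [8]. The concavity it needs comes from the argument of Dughmi, Roughgarden and Yan [9] for matroid rank under Poisson sampling.

## IV. Our Approach and Notation

Give each server a Poisson clock of rate 1. A *tick* at a busy server ends its job, and a tick at an idle server is *wasted*. Successive ticks fall on independent uniformly random servers. The loss is the lower limit of the expected fraction of wasted ticks.

Let $h_i$ be the number of open batches containing server $i$, and put

$$U_i=kh_i-\sum_jh_j .$$

While no server idles, a tick at $i$ raises $U_i$ by $k-1$ and any other tick lowers it by 1. In addition, $U_i$ rises by $k$ when a batch closes without $i$. The number $w$ of Section I is the exponential decay parameter of the underlying random walk, since

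$$w^{k-1}+(n-1)w^{-1}=n. \tag{1}$$

We always have $U_i\le(k-1)t$. Under the MDS rule, $\max_iU_i\ge0$. If instead the window is filled with batches of size $k-1$, spread evenly over the servers, every $U_i$ is about $-(1-k/n)(k-1)t$. The walk then has $2-k/n$ times as far to travel. The main difficulty is to keep this gain when several servers run ahead together.

Under the MDS rule the batches in the list are nested. Server $i$ belongs to exactly the first $y_i$ of them, and we call $y_i$ its *lead*. At most $k-1$ leads are positive. Placing server $\ell$ raises $y_\ell$ by one. If $k$ leads are then positive, the oldest batch closes and each of these leads falls by one.

We write $r=n-k$ and $\nu=\max(2t-1,\,t+1)$.

## V. Lower Bounds on Throughput: Three Policies

### A. Lazy($t$), for many servers

*1) Scheduling policy.* Regard the window as $t$ slots, each empty or holding an open batch. Call a slot *ripe* if it has $k-1$ members. Lazy($t$) closes a batch only when a server has nothing else to do.

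> **Algorithm 1: Lazy($t$).** When server $\ell$ becomes free, apply the first rule that is possible.
>
> 1. Join an unripe slot that lacks $\ell$.
> 2. Close a ripe slot that lacks $\ell$, choosing one that maximizes the largest $h_j$ among its members. Servers left idle by rule 3 then join the emptied slot.
> 3. Leave $\ell$ idle.

Idle servers belong to every slot, so there are at most $k-1$ of them and rule 2 is feasible.

**Example 1.** Let $k=2$ and $t=3$, and record the positive $h_i$ in decreasing order. The policy is a birth–death chain on

$$(1,1,1),\quad(1,1),\quad(2,1),\quad(2),\quad(3),\quad(3)\text{ with an idle server}.$$

The rates to the right are $n,2,1,1,1$, and those to the left are $n-2,n-1,n-1,n-1,n-1$. MDS-Reservation(3) is a chain on five states, with rates $n,1,1,1$ to the right and $n-1$ to the left. In both cases the loss is $1/n$ times the probability of the last state. With $\sigma=n\sum_{j=0}^3(n-1)^j$,

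$$\varepsilon_{\rm Lazy}=\frac1{(n-1)^5+\sigma},\qquad \varepsilon_{\rm Resv}=\frac1{(n-1)^4+\sigma}.$$

For $n=10$ these are $1/67249$ and $1/14761$.

*2) Analysis.*

**Theorem 1.** For fixed $k$ and $t$, the loss of Lazy($t$) is $O(n^{-\nu})$.

### B. Stockpile($t$), for large windows

*1) Scheduling policy.* Assume $t\ge n^2+n$, and let $X=n\lfloor t/n\rfloor-n^2$. Arrange the servers on a cycle. A *block* consists of $n$ open batches whose server sets are the $n$ cyclic intervals of length $k-1$. Each server belongs to $k-1$ batches of a block and is missing from $r+1$.

The policy divides its open batches into five kinds:

- a *stock* of complete blocks;
- at most one unfinished block;
- a *working list*, run by the MDS rule, with leads $y_i$;
- $q$ *public* batches of size $k-1$;
- for each server $i$, $o_i$ *private* batches of size $k-1$ that lack $i$.

Let $x\in\{n,2n,\dots,X\}$ be $X$ minus the number of batches in stock, and let $A=\{i:y_i>0\}$. Initially the stock is empty and all servers are placed in the working list.

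> **Algorithm 2: Stockpile($t$).** When server $\ell$ becomes free, apply the first rule whose condition holds.
>
> 1. If $y=0$, $q=0$, $x>n$, and the unfinished block (possibly still empty) needs $\ell$, add $\ell$ to it. If this completes the block, move it to the stock.
> 2. If a public batch lacks $\ell$, close it.
> 3. If $o_\ell>0$, close one of $\ell$'s private batches.
> 4. If $y_\ell+q<x$, place $\ell$ in the working list.
> 5. (*Release.*) If $x<X$, take a block from the stock. Its batches containing $\ell$ become public, and the others become private to $\ell$. Close one of the latter.
> 6. (*Stall.*) Otherwise, wait until all servers are idle. With $A$ as it was before the stall, place in the working list first $k-|A|$ servers outside $A$, then the servers of $A$, and then the remaining $r$ servers.

In a stall, the first group closes the oldest working batch and the second restores the old leads. The net effect is that of placing $r$ servers of lead zero.

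The rules preserve

$$y_i+q\le x,\qquad q\le\frac{k-1}{n}\,x,\qquad o_i\le r. \tag{2}$$

Hence at most $X+nr+n\le t$ batches are open, and Stockpile($t$) is a window-$t$ policy.

*2) Analysis.*

**Theorem 2.** For $t\ge n^2+n$, the loss of Stockpile($t$) is at most $Cz^{-(2-k/n)t}$, where $C$ depends only on $n$ and $k$.

### C. MDS-Reservation($t$), for long codes

The *reference queue* has Poisson arrivals of rate 1 and room for $t+1$ customers. At each of a given sequence of instants it serves one customer, if one is present.

Suppose the instants are $s$ apart, and let $\pi_s$ be the stationary law of the queue length just after an instant. The fraction of instants used is

$$G(s)=1-\pi_s(0)e^{-s}.$$

By Lemma 2 in the appendix, $G(s)=\alpha$ has a unique solution $s_\alpha$ for each $\alpha\in(0,1)$.

**Theorem 3.** If $t$ is fixed, $n\to\infty$ and $k/n\to\alpha\in(0,1)$, then $\limsup\varepsilon_{\rm Resv}\le1-\alpha/s_\alpha$.

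## VI. Upper Bounds on Throughput: All Window-$t$ Policies

Each result of Section V has a matching converse.

**Theorem 4.** For fixed $k$ and $t$, $\varepsilon^*=\Omega(n^{-\nu})$. Every window-$t$ policy that closes batches in the order it opened them, including MDS-Reservation($t$), has loss $\Omega(n^{-(t+1)})$.

**Theorem 5.** Let $c=(1-1/w)/(2n^2z)$. For all $t\ge1$,

$$\varepsilon^*\ge c\,z^{-(2-k/n)t},\qquad \varepsilon_{\rm Resv}\ge c\,z^{-t}.$$

**Theorem 6.** If $t$ is fixed, $n\to\infty$ and $k/n\to\alpha\in(0,1)$, then $\liminf\varepsilon^*\ge1-\alpha/s_\alpha$.

A policy for the saturated queue can simulate Poisson arrivals with its own randomness. These theorems therefore also bound the arrival rate that a window-$t$ policy can sustain in the model of [1].

## VII. Performance Comparison of the Policies

The table combines Theorems 1–6. Implied constants depend on the parameters held fixed.

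| Regime | Optimal loss | Loss of MDS-Reservation($t$) |
|---|---|---|
| $n,k$ fixed, $t\to\infty$ | $\Theta(z^{-(2-k/n)t})$ | $\Omega(z^{-t})$ |
| $k,t$ fixed, $n\to\infty$ | $\Theta(n^{-\max(2t-1,\,t+1)})$ | $\Omega(n^{-(t+1)})$ |
| $t$ fixed, $n\to\infty$, $k/n\to\alpha\in(0,1)$ | $1-\alpha/s_\alpha+o(1)$ | $1-\alpha/s_\alpha+o(1)$ |

### A. Large windows

For a fixed code, the smallest window that achieves loss $\eta$ is

$$\frac{\ln(1/\eta)}{(2-k/n)\ln z}+O(1)\qquad(\eta\to0).$$

MDS-Reservation($t$) needs at least $\ln(1/\eta)/\ln z-O(1)$. At rate $1/2$, this is asymptotically at least 50% more.

### B. Many servers

At $t=1$, no policy improves the order $n^{-2}$ obtained in [1]. For $t\ge3$, MDS-Reservation($t$) loses $\Omega(n^{t-2})$ times the optimum. By Theorem 4, the optimal order can then be reached only by closing batches out of order.

### C. Long codes

Here the window alone accounts for the limiting loss. For example, $t=1$ gives $G(s)=1-e^{-2s}/(1-se^{-s})$. At rate $1/2$, the limiting optimal loss is then about 6.4%.

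## VIII. Discussion and Open Problems

The first and third regimes behave differently, and the constant in Theorem 2 is not uniform in the code. It remains open how fast $t$ must grow with the length of a fixed-rate code for a reserve to help.

Our policies are designed for throughput. A batch held in stock may wait a long time, and we make no claim about latency. It would be interesting to find the optimal loss when each batch may be overtaken only a limited number of times. Non-exponential service is also open.

## Appendix: Proofs of Theorems

### Proof of Theorem 1

Call a tick a *repeat* if its server belongs to some slot, and *fresh* otherwise. Given the past, a tick is a repeat with probability at most $kt/n$. Call $\sum_i(h_i-1)^+$ the *excess*. A state is *clean* if all slots are ripe, the excess is zero, and no server is idle.

*Fresh ticks lead to a clean state.* Among any $kt$ consecutive fresh ticks, one closes a batch. After the first such closing no server is idle. Each later one lowers the excess if it is positive, by the choice in rule 2. The excess is at most $kt$, and once it is zero the state before the next closing is clean. So any $L=kt(kt+2)$ consecutive fresh ticks pass through a clean state.

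*From a clean state, a wasted tick requires $\nu$ repeats, counting itself.* Give ripe slots weight 2 and other slots weight 1. Let $c_0$ be the total weight, and $c_i$ the weight of the slots lacking $i$. We claim that after $e$ repeats, and before any server idles,

$$c_0\ge2t-1-e,\qquad c_i\ge2t-3-e\quad(1\le i\le n).$$

This holds in a clean state. There are three kinds of tick to check.

- A repeat lowers each quantity by at most one.
- A fresh server $\ell$ that joins an unripe slot ends with $c_\ell$ equal to the old $c_0$ minus one. No other quantity falls.
- A fresh server closes a batch only when all slots are ripe. Afterwards $c_0=2t-1$, and $c_i$ has risen for the members of that slot. Any other server has $c_i=2(t-h_i)-1$. The slot had a member $j\ne i$ with $h_j\ge h_i$, so the excess was at least $2(h_i-1)$. The excess is at most $e$, and hence $c_i\ge2t-3-e$.

A server idles only on a repeat at which its $c_i$ is zero, and a wasted tick is a further repeat. This requires at least $\max(2t-3,0)+2=\nu$ repeats.

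Now suppose a tick is wasted, and consider the $\nu L$ ticks ending with it. If they pass through a clean state, they contain $\nu$ repeats. If not, each of their $\nu$ runs of length $L$ contains a repeat. The probability of $\nu$ repeats among these ticks is at most $\binom{\nu L}{\nu}(kt/n)^\nu$. ∎

### Proof of Theorem 2

Here $C$ denotes constants depending only on $n$ and $k$. Put

$$p=\frac{k-1}n,\qquad\theta=\ln z,\qquad\gamma=\Big(2-\frac kn\Big)\theta .$$

A *step* is one execution of Algorithm 2. All servers are busy between steps, so $\ell$ is uniform and the states form a finite Markov chain. Ticks are wasted only in stalls, at most $n^2$ per stall in expectation. It therefore suffices to prove

$$\mathbb P(\text{stall})\le Ce^{-\gamma X}$$

under every stationary law of the chain. Fix such a law.

Call a release or a stall a *demand* by $\ell$. By (2), at a demand $y_\ell=x-q>0$.

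**Part 1: An inequality.** For $m,d\ge1$ with $m+d\le k$, and a parameter $\gamma_m>0$, define

$$a=a_{m,d}=\frac{\gamma_m}{m+1-p-pm/d},\qquad b=b_{m,d}=\frac{ma}d,$$

$$\Lambda_{m,d}(s)=\frac{me^{sa}+(k-m-d)+(r+d)e^{-sb}}n .$$

Both $a$ and $b$ decrease strictly in $d$, and

$$\gamma_m=ma+(1-p)a-pb. \tag{3}$$

**Lemma 1.** If $\gamma_m=\gamma$ for all $m$, then $\Lambda_{1,k-1}(1)=1$, and $\Lambda_{m,d}(1)<1$ for every other pair.

*Proof.* Write $D=k-1$. Since $a_{1,D}=\theta$, the equality is (1).

Let $m=1$ and $d<D$. Put $f_d(v)=\sum_{j=1}^d(e^{jv/d}-1)$, and let $\theta_d$ solve $f_d(\theta_d)=r$. Summing the geometric series shows that $\Lambda_{1,d}(1)<1$ is equivalent to $a<\theta_d$. Also $f_D(\theta)=r$.

With $\chi(v)=e^v-1-v$,

$$f_d(v)=\frac{(d+1)v}2+\sum_{j=0}^{d-1}\chi\big((1-j/d)v\big).$$

For $v>0$ the last sum is nondecreasing in $d$. Hence $r-f_d(\theta)\ge(D-d)\theta/2$, and $\theta_d>\theta$. By strict convexity,

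$$r-f_d(\theta)<f_d'(\theta_d)(\theta_d-\theta)\le\Big(r+\frac{d+1}2\Big)(\theta_d-\theta).$$

Therefore

$$\frac{\theta_d}\theta-1>\frac{D-d}{2r+d+1}\ge\frac{D-d}{d(2r+D+2)-D}=\frac a\theta-1 .$$

Now let $m\ge2$. The function $\psi(v)=\ln\int_0^1e^{sv}\,ds$ is increasing and strictly convex. Since $ma=db$, the inequality $\Lambda_{m,d}(1)<1$ is equivalent to

$$\psi(a)-\psi(-b)<\ln(1+r/d).$$

The pair $(a',b')=(a_{1,d},b_{1,d})$ satisfies this with $\le$. By (3), both pairs lie on the line $(1-p)a+(d-p)b=\gamma$. As $a<a'$, we get $b>b'$ and $a+b\le a'+b'$. So $[-b,a]$ starts to the left of $[-b',a']$ and is no longer. The increment of $\psi$ over it is strictly smaller. ∎

Call $(1,k-1)$ the *critical* pair. From now on, set

$$\delta_m=(nk+1)^{m-1}\delta,\qquad\gamma_m=\gamma-\delta+\delta_m,$$

so that $\gamma_1=\gamma$. Choose $\delta>0$ so small that all $\delta_m\le\gamma/(nk)$ and the strict inequalities of Lemma 1 persist. Then $\gamma/k\le a_{m,d}\le n\gamma$.

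Choose $\kappa>1$ so that $\kappa(\gamma-\delta)<\gamma$ and $\Lambda_{m,d}(\kappa)<1$ for all noncritical pairs. By strict convexity, $\Lambda_{m,d}(1/2)<1$ for all pairs. Let $\rho<1$ be the largest of these values of $\Lambda$.

**Part 2: Potentials.** For a set $S$ of $m$ servers, $1\le m\le k-1$, put

$$\Delta_S=\sum_{i\in S}(x-q-y_i).$$

Each term is nonnegative by (2). For $T\supseteq S$ with $d=k-|T|\ge2$, define

$$V_{S,T}=\gamma_mx-a\Delta_S-b\Big[(d-1)q+\sum_{j\notin T}y_j\Big]-a\sum_{i\in S}o_i+b\sum_{j\notin S}o_j .$$

Define also $V_{S,*}$ by the same formula, with $d=1$ and the square bracket omitted. Informally, $S$ consists of the servers near the front of the working list, and $T$ of those with a substantial lead.

The terms involving $o$ are bounded by $C$. Every potential changes by at most $C$ in a step.

A step is *regular* for $(S,T)$ if it is not a demand by a server outside $S$, and the state before it satisfies the following:

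- if $T\ne*$, then $y_i\ge n$ for all $i\in T$;
- if $T=*$, then $y_i\ge n$ for all $i\in S$, and either $q>0$ or $|A|=k-1$.

Write $V$ and $V'$ for the values of $V_{S,T}$ before and after a step. We claim that for $s>0$,

$$\mathbb E\big[e^{sV'};\ \text{regular}\mid\text{state}\big]\le\Lambda_{m,d}(s)\,e^{sV}. \tag{4}$$

First let $T\ne*$. It is enough to show that $V'-V$ is at most $a$, $0$ or $-b$ according as $\ell$ lies in $S$, in $T\setminus S$ or outside $T$. Rule 1 cannot apply.

- Rule 2 changes $V$ by $-ma+(d-1)b=-b$.
- Rule 3 changes it by $a$ if $\ell\in S$, and by $-b$ otherwise.
- In rule 4, the placement changes it by $a$, $0$ or $-b$, as required. A resulting closing includes all of $T$, and contributes $-ma+db=0$.
- In rule 5, $\ell\in S$, and $x,q,o_\ell$ rise by $n,k-1,r$. By (3), the change is
$$n\gamma_m-ma(r+1)-b(d-1)(k-1)-ar=a.$$
- Rule 6 amounts to $r$ placements outside $T$. The leads in $T$ stay positive because $n>r$, so the change is $-rb$.

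Now let $T=*$, so that $b=ma$. Let $B$ be a public batch if $q>0$, and let $B=A$ otherwise. Each of the $r+1$ servers outside $B$ closes a batch and changes $V$ by $-b$. By the same calculations as above, a server in $B\cap S$ changes $V$ by at most $a$, and a server in $B\setminus S$ by at most 0. Since $|B\cap S|\le m$, this proves (4).

**Part 3: Irregular steps.** Let

$$W_m=\max\Big\{(\gamma-\delta)x,\ \max_{|S'|=m+1}V_{S',*}\Big\},$$

omitting the second entry when $m=k-1$. We claim that before an irregular step, one of the following holds.

- **(a)** $V_{S,T}\le W_m+C$.
- **(b)** $T\ne*$, and $V_{S,T}\le\lambda V_{S,T\setminus\{j\}}+(1-\lambda)V_{S,*}+C$ for some $j\in T\setminus S$. Here $\lambda\in(0,1)$ depends only on $n,k,m,d$.
- **(c)** $T=*$, $S\subseteq A$, $|A|\le k-2$, and $V_{S,*}\le V_{S,A}+C$.

If $\Delta_S\ge k\delta_mx/\gamma-n$, then $a\Delta_S\ge\delta_mx-C$, and (a) holds. This covers every state with $y_i<n$ for some $i\in S$, because then $\Delta_S\ge(1-p)x-n$. So assume $\Delta_S<k\delta_mx/\gamma$ and $y_i\ge n$ on $S$.

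Suppose the step is a demand by $\ell\notin S$. Then $S'=S\cup\{\ell\}\subseteq A$, so $m+1\le k-1$. Also $\Delta_{S'}=\Delta_S$. Hence

$$V_{S',*}\ge\gamma_{m+1}x-nk\delta_mx-C=\gamma_mx-C,$$

which gives (a).

Suppose $T\ne*$ and $y_j<n$ for some $j\in T\setminus S$. Define $\lambda$ by

$$a_{m,d}=\lambda a_{m,d+1}+(1-\lambda)a_{m,1}.$$

By (3), $pb(d-1)=\gamma_m-(m+1)(1-p)a$. So the coefficients $b(d-1)$ of $q$ satisfy the same convex relation. Finally $b_{m,d}\ge\lambda b_{m,d+1}$, and (b) follows.

The only remaining case is $T=*$, $q=0$ and $|A|\le k-2$. The square bracket in $V_{S,A}$ then vanishes, and $a_{m,1}\ge a_{m,k-|A|}$. This gives (c).

Write $V_S$ for the unique potential for $S$ with $d=k-m$. It is $V_{S,S}$ if $m\le k-2$, and $V_{S,*}$ if $m=k-1$. For $V_S$, alternatives (b) and (c) are impossible.

**Part 4: Tail bounds.** For real $u$, let

$$g_u(v)=\min\{e^{\kappa(v-u)},\,e^{(v-u)/2}\}.$$

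Let $g$ be either $g_u$ or $v\mapsto e^{\kappa v}$. Then $g$ is increasing, and for $K\ge0$,

$$g(v+K)\le e^{\kappa K}g(v),\qquad g(v-K)\le e^{-K/2}g(v).$$

For a noncritical potential, (4) gives $\mathbb E[g(V');\text{regular}]\le\rho\,\mathbb Eg(V)$. By stationarity and bounded increments,

$$\mathbb Eg(V)\le C\,\mathbb E[g(V);\ \text{irregular}]. \tag{5}$$

We deduce that for every $S$ and $T$, uniformly in $u$,

$$\mathbb Eg(V_{S,T})\le CM,\qquad\text{where } M=\mathbb Eg(W_m)+\mathbb Eg(V_S). \tag{6}$$

This is trivial if $m=k-1$. Otherwise let $N_d$ be the largest $\mathbb Eg(V_{S,T})$ with the given $S$ and $d$.

For any $K>0$, alternative (b) implies either $V_{S,T}\le V_{S,*}-K$ or $V_{S,T}\le V_{S,T\setminus\{j\}}+(K+C)/\lambda$. Thus (5) gives, for every $\eta>0$,

$$N_d\le CM+C_\eta N_{d+1}+\eta N_1\qquad(2\le d<k-m).$$

Since $N_{k-m}\le M$, downward induction gives $N_d\le C'_\eta M+\eta N_1$ for all $d\ge2$ and all $\eta>0$. Alternatives (a) and (c) give $N_1\le CM+C\sum_{d\ge2}N_d$. Taking $\eta$ small proves (6).

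Put

$$Z=\mathbb Ee^{\kappa(\gamma-\delta)x}.$$

For $m\ge2$, (5) and (a) give $\mathbb Ee^{\kappa V_S}\le C\,\mathbb Ee^{\kappa W_m}$. Using (6) and downward induction on $m$, we obtain $\mathbb Ee^{\kappa W_1}\le CZ$. As $W_1\ge0$, also $\mathbb Ee^{W_1}\le CZ$.

Next take a critical potential $V=V_{\{i\}}$, and let $\bar g(v)=\min\{e^{v-u},e^{(v-u)/2}\}$. Apply (4) with $s=1$ when $V<u$, and with $s=1/2$ when $V\ge u$:

$$\mathbb E[\bar g(V');\ \text{regular}\mid\text{state}]\le\bar g(V)-(1-\rho)\mathbf 1\{V\ge u\}.$$

Stationarity and (a) now give, for every real $u$,

$$\mathbb P(V\ge u)\le Ce^{-u}\,\mathbb Ee^{W_1}\le CZe^{-u}.$$

Since $\kappa>1>1/2$, integrating this bound against $g_u'$ yields $\mathbb Eg_u(V)\le CZe^{-u}$. Also $\mathbf 1\{v\ge u\}\le g_u(v)\le e^{v-u}$. So (6) gives

$$\mathbb P(V_{\{i\},*}\ge u)\le CZe^{-u}.$$

At a demand by $i$ we have $\Delta_{\{i\}}=0$, and so $V_{\{i\},*}\ge\gamma x-C$. If $\phi_v$ is the probability that a step is a demand made with $x=v$, then

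$$\phi_v\le CZe^{-\gamma v}. \tag{7}$$

**Part 5: Bounding $Z$.** Call a step a *turn* if it is a demand or completes a block. We show that from any state with $x=v>n$, the next turn takes at most $Cv^2$ steps in expectation.

Let $Y=\sum_iy_i$ and

$$\Psi=\sum_iy_i^2-\frac{Y^2}k+(2v+2n)\Big(q+\sum_io_i\Big).$$

Then $0\le\Psi\le Cv^2$. Closing a working batch does not change $\Psi$. Placing $\ell$ in the working list changes it by

$$2y_\ell+1-(2Y+1)/k\ \ge\ -2v,$$

whose average over $\ell$ is at most $1-2rY/(nk)$. Rules 2 and 3 instead change it by $-2v-2n$. Since we stop at a demand, we may evaluate that last step as a placement.

The drift of $\Psi$ is therefore at most $-1$ unless $q=0$ and $Y\le nk$. So within $Cv^2$ expected steps, either a turn occurs or such a state is reached.

From such a state, some sequence of at most $C$ ticks forces a turn. First tick servers missing from the oldest working batch until $y=0$. Then tick the servers needed by the unfinished block. This sequence has probability at least $n^{-C}$, and repeated attempts give the bound $Cv^2$.

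A turn that ends with $x=v$ is a release from $v-n$, a block completion from $v+n$, or a stall at $v$. In stationarity, completions from $v+n$ are as frequent as releases from $v$. Hence for $v>n$,

$$\mathbb P(x=v)\le Cv^2(\phi_{v-n}+\phi_v)\le CZv^2e^{-\gamma v}.$$

For any $K\ge n$, it follows that

$$Z\le e^{\gamma K}+CZ\sum_{v>K}v^2e^{-(\gamma-\kappa(\gamma-\delta))v}.$$

The series converges, and $Z$ is finite because the chain is. A large $K$, depending only on $n$ and $k$, gives $Z\le C$. By (7), $\mathbb P(\text{stall})=\phi_X\le Ce^{-\gamma X}$. Since $X>t-n^2-n$, the theorem follows. ∎

### A lemma on the reference queue

Let $R(\mathbf s)$ be the expected number of customers served by the reference queue, started empty, at $J$ instants with successive gaps $\mathbf s=(s_1,\dots,s_J)$.

**Lemma 2.**

1. Consider another queue with room for $t+1$ customers and initial content $Q_0$. Suppose it admits some of the same arrivals and uses some of the same instants. It serves at most $Q_0$ more customers than the reference queue started empty.
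2. $R(\mathbf s)\le JG(\bar s)+t+1$, where $\bar s$ is the mean gap and $G(0)=0$.
3. $G$ is a continuous, strictly increasing map of $(0,\infty)$ onto $(0,1)$.

*Proof.* Let $F,Q$ be the number served and the content of the reference queue, and $F',Q'$ those of the other queue. Every arrival and every instant preserves the pair of inequalities

$$F'\le F+Q_0,\qquad F'+Q'\le F+Q+Q_0 .$$

Indeed, the reference queue rejects an arrival only when full, and misses an instant only when empty. This proves part 1.

Consider a directed path $1\to2\to\dots\to J$ whose nodes have capacity $t+1$. Join each node to a sink by an arc of capacity 1. Make each arrival in gap $j$ a unit source at node $j$. By part 1 with $Q_0=0$, the number served is the maximum flow. As a function of the set of sources, this is the rank function of a matroid, namely a gammoid [10].

We now use the argument of [9]. Since the arrival counts are independent Poisson variables, $\partial^2R/\partial s_j\partial s_l$ is the expected second difference of the rank on adding two distinct arrivals in gaps $j$ and $l$. This difference is $-1$ if the new elements are parallel after contracting the existing ones, and 0 otherwise.

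The resulting relation on gaps is symmetric and transitive. The matrix of second differences is thus minus a sum of all-ones blocks, and is negative semidefinite. Hence $R$ is concave.

For concatenated gap sequences, the flow description and part 1 give

$$R(\mathbf s)+R(\mathbf s')\le R(\mathbf s\mathbf s')\le R(\mathbf s)+R(\mathbf s')+t+1 .$$

So a cyclic shift changes $R$ by at most $t+1$. Averaging over the shifts and using concavity gives $R(\mathbf s)\le R(\bar s,\dots,\bar s)+t+1$. Superadditivity gives $R(\bar s,\dots,\bar s)\le JG(\bar s)$. This proves part 2.

Finally, $G(s)=\lim_JR(s,\dots,s)/J$ is concave, and $1-e^{-s}\le G(s)\le s$ and $G(s)<1$. These facts imply part 3. ∎

### Proof of Theorem 3

Let $\hat h_i=h_i+\mathbf 1\{i\text{ is idle}\}$. Under MDS-Reservation($t$), a tick at $i$ raises $\hat h_i$ by one unless it equals $t+1$. Whenever $k$ entries become positive, a batch closes and these entries fall by one.

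The initial state has little effect on the number $F$ of closings. To see this, put $u_i=F+\hat h_i$, so that $F$ is the $k$th largest entry of $u$. A tick at $i$ replaces $u_i$ by $\min(u_i+1,F+t+1)$, and then raises all entries to at least the new $k$th largest. This map is monotone and commutes with adding a constant. So two copies driven by the same ticks have closing counts that differ by at most $t+1$.

Let $\pi=\pi_{s_\alpha}$, and start from states whose empirical law of $\hat h$ tends to $\pi$. Such states exist because $1-\pi(0)<\alpha$. Before the first closing, the fraction of positive entries at time $\tau$ converges to $1-\pi(0)e^{-\tau}$. This function is strictly increasing and equals $\alpha$ at $s_\alpha$.

The time of the first closing therefore tends to $s_\alpha$ in probability. By the definition of $\pi$, the empirical law just after that closing again tends to $\pi$.

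By induction, for each fixed $J$, there are $J$ closings by time $(J+1)s_\alpha$ with probability tending to one. From an arbitrary state, the expected number in that time is thus at least $J-t-1-o(1)$. Letting $n\to\infty$ and then $J\to\infty$ shows that the closing rate is at least $1/s_\alpha-o(1)$. ∎

### Proof of Theorem 4

An *epoch* is the moment just before a tick. It is *full* if all servers are busy. Between consecutive full epochs exactly one job starts, at the server that ticked. After an epoch that is not full, the tick is wasted with probability at least $1/n$.

Open batches hold at most $(k-1)t$ started jobs. So within $kt$ ticks of any epoch, we reach either an epoch that is not full or a full epoch with at most $t-1$ open batches. Consider the second case.

If no batch is open, then $t+1$ consecutive ticks at a common server force an epoch that is not full. This has probability $n^{-t}$.

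Otherwise choose a member $i$ of an open batch. While only $i$ starts jobs, no open batch containing $i$ can close. So $i$ can join at most $t-2$ other existing batches and open at most $t-1$ new ones. Hence $2t-2$ consecutive ticks at $i$ force an epoch that is not full. This has probability $n^{-(2t-2)}$.

Every run of $(k+2)t+2$ ticks therefore contains a wasted tick with probability at least $n^{-\nu}$.

If batches close in the order they were opened, choose $i$ in the oldest open batch. Nothing closes while only $i$ starts jobs, so $t$ ticks at $i$ suffice. The bound becomes $n^{-(t+1)}$. ∎

### Proof of Theorem 5

Let $M=\max_iU_i$. We have $M\le(k-1)t$. Averaging over $i$ gives

$$M\ge-\Big(1-\frac kn\Big)\sum_jh_j\ge-\Big(1-\frac kn\Big)(k-1)t .$$

So $M$ stays in an interval of length $D=(2-k/n)(k-1)t$. Under MDS-Reservation($t$) some server belongs to every open batch, so $M\ge0$ and we may take $D=(k-1)t$.

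At each epoch, select the lowest-numbered server maximizing $U_i$. Let $\xi=k-1$ if the next tick falls on it, and $\xi=-1$ otherwise. These variables are independent and identically distributed. They satisfy $\mathbb E\xi=-r/n$ and, by (1), $\mathbb Ew^\xi=1$. Between consecutive full epochs, $M$ changes by at least $\xi$.

Split the ticks into *trials*. A trial ends when its sum of $\xi$'s reaches $-1$ or exceeds $D$, and it *succeeds* in the second case. Its mean length is at most $n/r\le n$. Optional stopping gives

$$1\le w^{-1}+\mathbb P(\text{success})\,w^{D+k-1}.$$

A successful trial has an epoch that is not full, counting both of its endpoints. Each epoch belongs to at most two trials. By the elementary renewal theorem,

$$\varepsilon\ge\frac1n\cdot\frac1{2n}\cdot\frac{1-1/w}{z}\,w^{-D}=c\,w^{-D}.$$

Substituting the two values of $D$ proves the theorem. ∎

### Proof of Theorem 6

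Under any policy, $\hat h_i=h_i+\mathbf 1\{i\text{ is idle}\}$ lies in $\{0,\dots,t+1\}$. It rises by one at each unwasted tick of $i$, falls by one when a batch containing $i$ closes, and is otherwise constant. Each server is thus a queue of the kind in Lemma 2(1), with the closings as its instants.

Fix $s<s_\alpha$, and choose $J$ with

$$J(\alpha-G(s))>2(t+1). \tag{8}$$

Start at any closing, and let $\mathbf s$ be the gaps to the next $J$ closings. Let $R_i(\mathbf s)$ be the number served by the reference queue, started empty and driven by the subsequent ticks of server $i$. Each closing involves $k$ servers, so Lemma 2(1) gives

$$\frac{kJ}n\le t+1+\frac1n\sum_iR_i(\mathbf s). \tag{9}$$

The gaps depend on the ticks, so we need a uniform law of large numbers:

$$\sup_{s_1+\dots+s_J\le Js}\Big|\frac1n\sum_iR_i(\mathbf s)-R(\mathbf s)\Big|\longrightarrow0\quad\text{in probability}. \tag{10}$$

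To prove it, round the instants up to a grid of mesh $\eta$. This changes $R_i$, by at most $J$, only if server $i$ ticks in one of at most $J$ cells. The fraction of such servers is at most $Jη+o(1)$, simultaneously for all choices of cells. Likewise $R$ changes by at most $J^2\eta$. There are finitely many rounded gap vectors, and the ordinary law of large numbers applies to each. Letting $\eta\to0$ gives (10).

If the $J$ closings take time at most $Js$, then Lemma 2 gives $R(\mathbf s)\le JG(s)+t+1$. By (8) and (9), the supremum in (10) is then bounded away from zero for large $n$. That supremum depends only on future ticks. Hence, conditionally on any past and under any policy, the next $J$ closings take longer than $Js$ with probability $1-o(1)$, uniformly.

Applying this to successive groups of $J$ closings bounds the closing rate by $(1+o(1))/s$. Thus $\liminf\varepsilon^*\ge1-\alpha/s$. Letting $s$ increase to $s_\alpha$ completes the proof. ∎
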